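\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Exact Secant Criterion for Time-Varying Loops\\ of First-Order Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the absolute stability boundary of a negative feedback loop of $n$ stable first-order stages, for every $n$. Each stage has its own time-varying gain in a sector $[0,\gamma_k]$, a decay rate that varies in an interval, and a bounded delay that does not reorder its input. We prove that the worst case is periodic, with each gain switched on and off at most once per half-oscillation. The loop is stable if and only if the geometric mean of the $\gamma_k$ lies below a threshold, which is found by maximising a concave function of $n$ variables. For constant rates and delays, the same threshold decides the uniform incremental stability of each individual forced loop with smooth, monotone, saturating nonlinearities of bounded slope. For equal minimal rates and constant delays we find its limit explicitly as the upper bound on the rates is removed. Without delay, this replaces $\sec(\pi/n)$ by $e$ times the smallest positive root of a polynomial of degree $n-1$.
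\end{abstract}

\subsection*{Notation}

The supremum norm of a function is $\norm{\cdot}_\infty$, and $1_I$ is the indicator of the set $I$. We write $\bar\gamma=\sqrt[n]{\gamma_1\cdots\gamma_n}$. Parameters and coefficients indexed by $k=1,\dots,n$ are extended to all integers with period $n$. The signals $y_k$ are instead extended by $y_{m+n}=-y_m$, so that $y_0=-y_n$.

\section{Introduction}

The Secant Criterion \cite{TO78,Thr91} states that the loop
\[
\dot y_k=-a_ky_k+a_k\gamma_ky_{k-1},\qquad k=1,\dots,n,
\]
with $a_k,\gamma_k>0$, is stable whenever
\begin{equation}\label{eq:sec}
\bar\gamma<\sec(\pi/n).
\end{equation}
It is exact when the $a_k$ are equal. It has been extended to static nonlinearities \cite{Son06,AS06} and, for linearised loops, to constant delays \cite{AON15}. Pates \cite{Pat23} placed \eqref{eq:sec} and the small gain condition $\bar\gamma<1$ in one family of exact criteria for linear time-invariant subsystems. He drew attention to loops with delay, and suggested nonlinear extensions. Exact robust stability conditions for multivariable linear time-invariant cycles are given in \cite{YCQ26}.

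These results do not locate the stability boundary when the coefficients vary in time. Yet that is the situation as soon as two trajectories of a forced nonlinear loop are compared. There are two obstacles.
\begin{enumerate}
\item Passivity is lost. A time-varying gain followed by a lag need not be passive. Counting the gains and the lags as $2n$ separate subsystems gives the condition $\bar\gamma<\sec^2(\pi/2n)$ for constant rates and no delay, but this is only sufficient.
\item The classical exact methods are confined to low order. They look for a periodic trajectory at the stability boundary. For switched linear systems of order two and three, periodic switching does decide stability \cite{PR96,CGM15,BM26}. Whether it does so in general was asked in \cite{SWMWK07}, and Morris \cite{Mor25} showed that it fails from order four onwards.
\end{enumerate}

We show that periodic switching decides stability in every order for the loops behind \eqref{eq:sec}, provided that each gain may vary between zero and its maximum. The decay rates may also vary, and the loop may contain order-preserving delays. The resulting criterion is necessary and sufficient, and is again a bound on $\bar\gamma$ (Theorem~\ref{thm:main}). The idea is to cut a trajectory into pulses of constant sign and average successive pulses. The Pr\'ekopa--Leindler inequality shows that the averaged pulses can still be sustained by the loop. It also makes the search for the worst timing a concave problem.

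The criterion is exact for the incremental stability of individual nonlinear loops (Theorem~\ref{thm:inc}). For $n\geq2$ identical stages without delay, the threshold is at least $\sec(\pi/(n+1))$ and strictly less than $\sec(\pi/n)$ (Theorem~\ref{thm:exp}). Time variation therefore always breaks the Secant Criterion for such loops, but costs no more than one extra stage would.

\section{Results}

Section~\ref{sec:main} contains the main theorem and its proof. We apply it to nonlinear loops in Section~\ref{sec:nl}, and derive explicit tests in Section~\ref{sec:tests}. These are evaluated in Section~\ref{sec:ex}. Section~\ref{sec:conn} describes the origins of the tools that we use.

\subsection{An absolute stability result}\label{sec:main}

Fix $n\geq1$ and finite constants $0<a_k\leq A_k$, $0\leq h_k\leq H_k$ and $\gamma_k>0$. Consider
\begin{equation}\label{eq:loop}
\dot y_k(t)=-\alpha_k(t)y_k(t)+\beta_k(t)y_{k-1}(r_k(t)),\qquad k=1,\dots,n.
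\end{equation}
The coefficients are \emph{admissible} if $\alpha_k$ and $\beta_k$ are measurable, $r_k$ is non-decreasing, and
\[
a_k\leq\alpha_k(t)\leq A_k,\qquad 0\leq\beta_k(t)\leq a_k\gamma_k,\qquad h_k\leq t-r_k(t)\leq H_k.
\]
Constant rates correspond to $A_k=a_k$, and constant delays to $H_k=h_k$. Put $H=\max_kH_k$, and let $\norm{y}_t$ be the maximum of $|y_k(s)|$ over all $k$ and $s\in[t-H,t]$. The loop is \emph{absolutely stable} if there are $C,\epsilon>0$ such that
\[
\norm{y}_t\leq Ce^{-\epsilon t}\norm{y}_0,\qquad t\geq0,
\]
for all admissible coefficients and all continuous initial data. Admissible coefficients are \emph{square waves of period $T$} if $\alpha_k$, $\beta_k$ and $t-r_k(t)$ are $T$-periodic, $\alpha_k$ takes values in $\{a_k,A_k\}$, $\beta_k$ takes at most one non-zero value, and each $\alpha_k$ and $\beta_k$ has at most two jumps per period.

We now construct the function that appears in the criterion. A \emph{pulse on $[p,q]$} is an upper semicontinuous function $X:\R\to[0,\infty)$ that vanishes outside $[p,q]$. Let
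\[
(D_mX)(t)=\sup\{X(s):t-H_m\leq s\leq t-h_m\}.
\]
Given pulses $U$ and $V$, let $\Phi_m(U,V;p,q)$ be the pulse whose value at $t\in[p,q]$ is
\begin{equation}\label{eq:phi}
a_m\min\left\{\int_p^te^{-a_m(t-s)}D_mU(s)\,ds,\ \int_t^qe^{A_m(s-t)}D_mV(s)\,ds\right\}.
\end{equation}
The first integral measures how much output the input $U$ can build up after time $p$. The second measures how much the input $-V$ can remove before time $q$.

Let $\mathcal D=[0,\infty)^n\setminus\{0\}$. Each $\delta\in\mathcal D$ defines times $t_m$, $m\in\Z$, through $t_0=0$ and $t_m-t_{m-1}=\delta_m$, and a period $T=\delta_1+\dots+\delta_n$. For $c>0$, a \emph{$(\delta,c)$-train} is a family $X=(X_m)_{m\in\Z}$ such that $X_m$ is a pulse on $[t_m,t_{m+n}]$ and
\[
X_{m+n}(t+T)=cX_m(t).
\]
Trains are ordered pointwise, and $\norm X=\max_{1\leq k\leq n}\norm{X_k}_\infty$. The formula
\[
(FX)_m=\Phi_m(X_{m-1},X_{m+n-1};t_m,t_{m+n})
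\]
defines an order-preserving, positively homogeneous map on these trains. Let $\one$ be the train whose $k$th pulse is $1_{[t_k,t_{k+n}]}$ for $k=1,\dots,n$. The spectral radius of $F$ is
\begin{equation}\label{eq:rho}
\rho(\delta,c)=\lim_{j\to\infty}\norm{F^j\one}^{1/j}.
\end{equation}
The limit exists because $X\leq\norm X\one$ makes $\norm{F^j\one}$ submultiplicative. We abbreviate $\rho(\delta,1)$ to $\rho(\delta)$. Note that $\rho$ does not depend on the $\gamma_k$.

\begin{theorem}\label{thm:main}
The function $\log\rho:\mathcal D\to[-\infty,\infty)$ is concave and attains its maximum. Put
\[
\gamma^*=1\big/\max_{\delta\in\mathcal D}\rho(\delta)\in(0,\infty].
\]
The following are equivalent.
\begin{enumerate}
\item[(i)] The loop \eqref{eq:loop} is absolutely stable.
\item[(ii)] There are no square waves, of any period $T>0$, for which \eqref{eq:loop} has a non-zero solution on $\R$ with $y(t+T)=-y(t)$.
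\item[(iii)] $\bar\gamma<\gamma^*$.
\end{enumerate}
\end{theorem}

Multiplying the $y_k$ by suitable positive constants replaces every $\gamma_k$ by $\bar\gamma$, and affects neither (i) nor (ii). In the proofs we therefore assume that all the $\gamma_k$ equal one number $\gamma$, called the \emph{gain}. We need four lemmas.

The first concerns averaging. Given weights $w_j>0$ with sum one, define the \emph{mean} of the pulses $X^1,\dots,X^N$ by
\[
\bar X(t)=\max\Big\{\prod_jX^j(s_j)^{w_j}:\sum_jw_js_j=t\Big\}.
\]
If $X^j$ is a pulse on $[p_j,q_j]$, then $\bar X$ is a pulse on $[\bar p,\bar q]$, where $\bar p=\sum w_jp_j$ and $\bar q=\sum w_jq_j$. Also $\norm{\bar X}_\infty=\prod\norm{X^j}_\infty^{w_j}$. The Pr\'ekopa--Leindler inequality \cite{Pre73,Gar02} states that non-negative integrable functions on $\R$ that satisfy $f(\sum w_js_j)\geq\prod f_j(s_j)^{w_j}$ for all $s_1,\dots,s_N$ also satisfy $\int f\geq\prod(\int f_j)^{w_j}$.

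\begin{lemma}\label{lem:mean}
If the pulses $X^j,U^j,V^j$ satisfy $\lambda_jX^j\leq\Phi_m(U^j,V^j;p_j,q_j)$ with $\lambda_j>0$, then
\[
\Big(\prod_j\lambda_j^{w_j}\Big)\bar X\leq\Phi_m(\bar U,\bar V;\bar p,\bar q).
\]
\end{lemma}

\begin{proof}
Take $\tau_j\in[p_j,q_j]$ and put $t=\sum w_j\tau_j$. Since $[h_m,H_m]$ is convex,
\[
D_m\bar U\Big(\sum w_js_j\Big)\geq\prod D_mU^j(s_j)^{w_j}.
\]
The Pr\'ekopa--Leindler inequality therefore applies to
\[
f_j(s)=1_{[p_j,\tau_j]}(s)e^{-a_m(\tau_j-s)}D_mU^j(s),\qquad
f(s)=1_{[\bar p,t]}(s)e^{-a_m(t-s)}D_m\bar U(s).
\]
It gives $\prod(\lambda_jX^j(\tau_j))^{w_j}\leq a_m\int f$. The second integral in \eqref{eq:phi} is handled in the same way. Now maximise over the $\tau_j$ with $t$ fixed.
\end{proof}

The second lemma turns inequalities between pulses into trajectories.

\begin{lemma}\label{lem:real}
Let $\delta\in\mathcal D$, $c>0$ and $\rho=\rho(\delta,c)$.
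\begin{enumerate}
\item[(a)] If $\lambda X\leq FX$ for a non-zero train $X$ and some $\lambda>0$, then $\lambda\leq\rho$.
\item[(b)] If $\rho>0$, then $FZ=\rho Z$ for a train $Z$ all of whose pulses are non-zero.
\item[(c)] If $\rho>0$, then at the gain $1/\rho$ there are square waves of period $T$ for which \eqref{eq:loop} has a non-zero solution on $\R$ with $y(t+T)=-cy(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This follows from $\lambda^jX\leq F^jX\leq\norm XF^j\one$.

(b) Consider the trains whose pulses are continuous on their closed intervals. On these $F$ is continuous, and it maps bounded sets to sets whose first $n$ pulses are uniformly bounded and uniformly Lipschitz. For $0<\epsilon\leq1$ apply Schauder's theorem to the map
\[
Z\mapsto F(Z+\epsilon\one)/\norm{F(Z+\epsilon\one)}
\]
on the trains of norm at most one. The denominator lies between $\epsilon\norm{F\one}>0$ and $2\norm{F\one}$. We obtain $F(Z_\epsilon+\epsilon\one)=\mu_\epsilon Z_\epsilon$ with $\norm{Z_\epsilon}=1$. Iterating gives $\epsilon F^j\one\leq\mu_\epsilon^j(Z_\epsilon+\epsilon\one)$, so $\mu_\epsilon\geq\rho$. By compactness, a subsequence with $\epsilon\to0$ converges to a solution of $FZ=\mu Z$ with $\norm Z=1$ and $\mu\geq\rho$. By (a), $\mu=\rho$. If one pulse of $Z$ were zero then so would be the next, and hence all of them.

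(c) Put $\gamma=1/\rho$. On $[t_m,t_{m+n}]$ we have $Z_m=\min\{P_m,Q_m\}$, where $P_m,Q_m\geq0$ and
\[
\begin{aligned}
\dot P_m&=-a_mP_m+\gamma a_mD_mZ_{m-1},&P_m(t_m)&=0,\\
\dot Q_m&=-A_mQ_m-\gamma a_mD_mZ_{m+n-1},&\quad Q_m(t_{m+n})&=0.
\end{aligned}
\]
The function $e^{a_mt}P_m$ is non-decreasing and $e^{a_mt}Q_m$ is non-increasing. Hence $\{Z_m>0\}$ is an interval, and there is a $\theta_m\in[t_m,t_{m+n}]$ such that $Z_m=P_m$ before $\theta_m$ and $Z_m=Q_m$ after it. We may take $\theta_{m+n}=\theta_m+T$. Define
\[
y_m=\sum_{j\in\Z}(-1)^jZ_{m+jn}.
\]
This is locally Lipschitz, with $y_{m+n}=-y_m$ and $y_m(t+T)=-cy_m(t)$. It equals $-Q_{m-n}$ on $[\theta_{m-n},t_m]$ and $P_m$ on $[t_m,\theta_m]$. Setting $\alpha_m=A_m$ on the first interval and $\alpha_m=a_m$ on the second gives
\begin{equation}\label{eq:real}
\dot y_m=-\alpha_my_m+\gamma a_mD_mZ_{m-1}\quad\text{almost everywhere on }[\theta_{m-n},\theta_m).
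\end{equation}

The points of $[\theta_{m-n},\theta_m)$ at which $D_mZ_{m-1}>0$ form an interval $I_m$. For $t\in I_m$ let $r(t)$ be the leftmost maximiser of $Z_{m-1}$ on $[t-H_m,t-h_m]$. Then $r(t)\in[t_{m-1},t_{m+n-1}]$ and $D_mZ_{m-1}(t)=y_{m-1}(r(t))$. If $t<t'$ and $r(t')<r(t)$, both maximisers would lie in both windows, contradicting the choice of $r(t)$. So $r$ is non-decreasing on $I_m$.

Fix $k$, and let $I$ be the union of the $I_m$ with $m\equiv k$ modulo $n$. The intervals $[t_{m-1},t_{m+n-1}]$ for these $m$ follow one another, so $r$ is non-decreasing on $I$. Put
\[
\beta_k=\gamma a_k1_I,\qquad r_k(t)=\max\big\{t-H_k,\ \sup\{r(s):s\in I,\ s\leq t\}\big\}.
\]
Then $r_k$ is admissible and agrees with $r$ on $I$. These coefficients are square waves, and \eqref{eq:real} becomes \eqref{eq:loop}.
\end{proof}

The remaining two lemmas go in the opposite direction.

\begin{lemma}\label{lem:pos}
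Let $y$ solve \eqref{eq:loop} with admissible coefficients, and suppose that $y_1,\dots,y_n$ are positive on $[-H,0]$. Then there are times
\[
-H=t_0=\dots=t_n\leq0<t_{n+1}\leq t_{n+2}\leq\dots\leq\infty
\]
with the following properties. The functions $X_m=y_m1_{[t_m,t_{m+n})}$, $m\geq0$, are non-negative. If $m>n$ and $t_m<\infty$, then $y_m(t_m)=0$. For $m\geq1$ and almost every positive $t\in(t_m,t_{m+n})$,
\begin{equation}\label{eq:diff}
-A_mX_m-\gamma a_mD_mX_{m+n-1}\leq\dot X_m\leq-a_mX_m+\gamma a_mD_mX_{m-1}.
\end{equation}
Finally, if $t_\infty=\lim t_m$ is finite, then $y(t)=0$ for $t\geq t_\infty$.
\end{lemma}

\begin{proof}
For $m\geq1$ put $t_{m+n}=\inf\{t\geq t_m:y_m(t)<0\}$, with $\inf\emptyset=\infty$. Non-negativity and the zeros follow from this definition; note that $X_0=0$. We claim that for $m\geq1$,
\begin{equation}\label{eq:order}
t_{m-1}\leq t_m,\qquad\text{and}\qquad r_m(t)\geq t_{m-1}\ \text{ whenever }t>\max\{t_m,0\}.
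\end{equation}
This is clear for $m\leq n$. Assume it for $m$. In proving it for $m+n$ we may suppose that $t_{m+n}<\infty$. If $r_m(t)<t_{m+n-1}$ for some $t>t_{m+n}$, then $r_m(s)\in[t_{m-1},t_{m+n-1})$ for all $s\in(t_{m+n},t]$. The input to stage $m$ is non-negative at these times, so $y_m\geq0$ on $[t_{m+n},t]$. This contradicts the definition of $t_{m+n}$. Hence $t_{m+n-1}\leq r_m(t)\leq t$ for all $t>t_{m+n}$, which is \eqref{eq:order} for $m+n$.

For positive $t\in(t_m,t_{m+n})$ we now have $t_{m-1}\leq r_m(t)<t_{m+2n-1}$. On this range $y_{m-1}=X_{m-1}-X_{m+n-1}$, and \eqref{eq:diff} follows. If $t_\infty<\infty$, then $y(t_\infty)=0$ by continuity, and \eqref{eq:order} gives $r_k(t)\geq t_\infty$ for $t>t_\infty$. Gronwall's inequality shows that $y$ remains zero.
\end{proof}

Let $N_\tau(\gamma)$ be the supremum of $\norm y_\tau$ over admissible coefficients and initial data with $\norm y_0\leq1$. This is submultiplicative and locally bounded in $\tau$. The loop is therefore absolutely stable if and only if $N_\tau(\gamma)<1$ for some $\tau$.

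\begin{lemma}\label{lem:avg}
If the loop is not absolutely stable at the gain $\gamma$, then $\gamma\rho(\delta,c)\geq1$ for some $\delta\in\mathcal D$ and $c\geq1$.
\end{lemma}

\begin{proof}
\emph{A long sequence of pulses.} For each large $\tau$ there is a solution with $\norm y_0\leq1$ and $\norm y_\tau\geq1/2$. Its initial data are the difference of two functions with all components in $[1,3]$. By linearity there is a solution with such initial data and $\norm y_\tau\geq1/4$. Apply Lemma~\ref{lem:pos} to it. There are an index $M$ and a time $t'\geq\tau-H$ with $X_M(t')\geq1/4$. All constants below are independent of $\tau$.

Fix $0<\epsilon<\min a_k$ and let $W_m=\sup_te^{\epsilon t}X_m(t)$. Then $W_0=0$, and the upper bound in \eqref{eq:diff} gives
\[
W_m\leq3+\frac{\gamma a_me^{\epsilon H}}{a_m-\epsilon}W_{m-1}.
\]
Thus $e^{\epsilon t'}\leq4C^M$ for a constant $C$. It follows that $M\to\infty$ as $\tau\to\infty$, and that $t_M\leq t'=O(M)$.

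Let $\ell_m=\log\norm{X_m}_\infty$. The same bound gives $\ell_m\leq\ell_{m-1}+\log\gamma$ for $n<m\leq M$. Since $\ell_n\leq\log3$ and $\ell_M\geq-\log4$, these numbers are finite and
\begin{equation}\label{eq:sum}
\sum_{m=n+1}^M\big(|\ell_m-\ell_{m-1}|+t_m-t_{m-1}\big)=O(M).
\end{equation}
Consider $\lfloor\sqrt M\rfloor$ disjoint blocks of $2n$ indices at each end of this sum. By the pigeonhole principle there are multiples $p$ and $q$ of $n$, with
\[
2n\leq p=O(\sqrt M),\qquad 2n\leq M-q=O(\sqrt M),
\]
such that the indices in $(p,p+2n]$ and $(q,q+2n]$ contribute $O(\sqrt M)$ to \eqref{eq:sum}. Write $q-p=Nn$. We have $\ell_p\leq O(\sqrt M)$, $\ell_q\geq-O(\sqrt M)$ and $\ell_q-\ell_p\leq Nn\log\gamma$. Hence, along a sequence $\tau\to\infty$,
\[
\frac{t_q-t_p}N\to T\in[0,\infty),\qquad\frac{\ell_q-\ell_p}N\to\log c\in[0,\infty).
\]
These limits are unchanged if $p$ and $q$ are each increased by at most $2n$.

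\emph{Averaging.} For $0\leq m<2n$ let $\bar X_m$ be the equally weighted mean of the pulses $X_{p+m+jn}$, $j=0,\dots,N-1$. For $0\leq m\leq3n$ let $\bar t_m$ be the arithmetic mean of the times $t_{p+m+jn}$. Each of these pulses vanishes at both ends of its interval. Integrating \eqref{eq:diff} forwards from one end and backwards from the other shows that
\[
X_i\leq\gamma\Phi_i(X_{i-1},X_{i+n-1};t_i,t_{i+n}),\qquad p<i\leq q.
\]
Lemma~\ref{lem:mean} then gives
\begin{equation}\label{eq:bar}
\bar X_k\leq\gamma\Phi_k(\bar X_{k-1},\bar X_{k+n-1};\bar t_k,\bar t_{k+n}),\qquad k=1,\dots,n.
\end{equation}
Shift and scale all the means together so that $\bar t_0=0$ and $\norm{\bar X_0}_\infty=1$. Then $\norm{\bar X_m}_\infty\leq\gamma^m$. Also $\bar t_{m+n}-\bar t_m=(t_{q+m}-t_{p+m})/N\to T$. After passing to a subsequence, $\bar t_m\to t_m^*$, where $t^*_{m+n}=t^*_m+T$.

For $0\leq m<n$, the mean $\bar X_{m+n}$ arises from $\bar X_m$ by exchanging the factor $X_{p+m}$ for $X_{q+m}$. Take a product that attains $\bar X_m(t)>0$, and evaluate the new factor at its peak. This gives a point $s=t+T+o(1)$ with
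\begin{equation}\label{eq:shift}
\bar X_{m+n}(s)\geq(c-o(1))\bar X_m(t),
\end{equation}
where both errors are uniform in $t$. The reverse exchange gives the same statement with $m$ and $m+n$ interchanged, and with $-T$ and $1/c$ in place of $T$ and $c$.

\emph{The limit.} Along the chosen sequence, put
\[
X_m^*(t)=\limsup_{\tau\to\infty,\ s\to t}\bar X_m(s).
\]
This is a pulse on $[t_m^*,t_{m+n}^*]$, and $\norm{X_0^*}_\infty=1$. By \eqref{eq:shift} and its reverse, $X^*_{m+n}(t+T)=cX^*_m(t)$ for $0\leq m<n$. Compactness of the delay window gives $\limsup D_k\bar X_m(s)\leq D_kX_m^*(s)$ for every $s$. The integrands in \eqref{eq:bar} are uniformly bounded on a common bounded interval. By the reverse Fatou lemma, \eqref{eq:bar} therefore holds for the $X_m^*$ and $t_m^*$. Since $X_n^*\neq0$, this also forces $T>0$.

Put $\delta_k=t_k^*-t_{k-1}^*$. The $X_m^*$ extend to a non-zero $(\delta,c)$-train with $X^*\leq\gamma FX^*$, and Lemma~\ref{lem:real}(a) applies.
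\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\rho(\delta)$ and $\rho(\delta')$ are positive, and take the corresponding trains from Lemma~\ref{lem:real}(b). Their pulse-by-pulse mean with weights $w$ and $1-w$ is a non-zero $(w\delta+(1-w)\delta',1)$-train. Lemmas~\ref{lem:mean} and~\ref{lem:real}(a) give
\[
\rho(w\delta+(1-w)\delta')\geq\rho(\delta)^w\rho(\delta')^{1-w}.
\]
This proves concavity.

The function $N_\tau(\gamma)$ is non-decreasing in $\gamma$, and it is continuous by Gronwall's inequality. So the absolutely stable gains form an interval $[0,\gamma_0)$ with $0<\gamma_0\leq\infty$. By Lemma~\ref{lem:real}(c), $\rho(\delta)\leq1/\gamma_0$ for every $\delta$. If $\gamma_0=\infty$, then $\rho=0$ and $\gamma^*=\gamma_0$.

If $\gamma_0<\infty$, Lemma~\ref{lem:avg} gives $\delta$ and $c\geq1$ with $\rho(\delta,c)\geq1/\gamma_0$. By Lemma~\ref{lem:real}(c) there are $T$-periodic coefficients, admissible at the gain $\gamma_0$, with a non-zero solution satisfying $y(t+T)=-cy(t)$. Replace each $\beta_k$ by $s\beta_k$, and let $U_s$ be the solution operator on $C([-H,0],\R^n)$ over a time $jT>H$, where $j$ is an integer. It is compact and depends continuously on $s$ in norm, and $U_1$ has the eigenvalue $(-c)^j$. Non-zero eigenvalues of compact operators are isolated, and so persist under small perturbations. If $c>1$, then $U_s$ would have spectral radius greater than one for some $s<1$. This contradicts stability at the gain $s\gamma_0$. Hence $c=1$, the maximum of $\rho$ is attained, and again $\gamma^*=\gamma_0$.

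We have shown that (i) and (iii) are equivalent. Clearly (i) implies (ii). If (iii) fails, Lemma~\ref{lem:real}(c) at a maximiser of $\rho$ shows that (ii) fails.
\end{proof}

\subsection{Criteria for nonlinear loops}\label{sec:nl}

\subsubsection{The unforced case}

Consider
\[
\dot y_k(t)=-f_k(t,y_k(t))+g_k\big(t,y_{k-1}(r_k(t))\big),
\]
where the $r_k$ are admissible, and $f_k(t,v)$ and $g_k(t,v)$ are measurable in $t$, continuous in $v$, and satisfy
\[
a_kv^2\leq vf_k(t,v)\leq A_kv^2,\qquad0\leq vg_k(t,v)\leq a_k\gamma_kv^2.
\]
Every solution also solves \eqref{eq:loop} for some admissible coefficients. Conversely, every instance of \eqref{eq:loop} has this form. By Theorem~\ref{thm:main}, these loops are all globally exponentially stable if and only if $\bar\gamma<\gamma^*$.

\subsubsection{The forced case}

When a disturbance enters each stage, the criterion is exact for each loop individually. Consider
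\begin{equation}\label{eq:forced}
\dot y_k(t)=-a_ky_k(t)+a_k\phi_k\big(y_{k-1}(t-h_k)+d_k(t)\big).
\end{equation}
Call this \emph{uniformly incrementally stable} if there are $C,\epsilon>0$ such that $\norm{y-\tilde y}_t\leq Ce^{-\epsilon t}\norm{y-\tilde y}_0$ for every bounded measurable $d$ and all solutions $y$ and $\tilde y$ driven by it.

\begin{theorem}\label{thm:inc}
Let each $\phi_k:\R\to\R$ be continuously differentiable, with $\inf\phi_k'=0$ and $\sup\phi_k'=\gamma_k\in(0,\infty)$. Compute $\gamma^*$ with $A_k=a_k$ and $H_k=h_k$. Then \eqref{eq:forced} is uniformly incrementally stable if and only if $\bar\gamma<\gamma^*$.
\end{theorem}

\begin{proof}
The difference of two solutions solves \eqref{eq:loop} with admissible coefficients, which proves sufficiency.

For necessity, let $\beta_k$ be periodic and piecewise constant with values in $(0,a_k\gamma_k)$. There is a periodic, piecewise constant $v_k$ with $a_k\phi_k'(v_k(t))=\beta_k(t)$. Solve $\dot y_k=-a_ky_k+a_k\phi_k(v_k)$ and put $d_k(t)=v_k(t)-y_{k-1}(t-h_k)$. Then $d$ is bounded, $y$ solves \eqref{eq:forced}, and the linearisation along $y$ is \eqref{eq:loop} with these $\beta_k$. Differentiating with respect to the initial data shows that the linearisation obeys the exponential bound with the same $C$ and $\epsilon$. By continuous dependence, the bound persists when the values of $\beta_k$ lie in $[0,a_k\gamma_k]$. This gives condition (ii) of Theorem~\ref{thm:main}.
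\end{proof}

The hypothesis $\inf\phi_k'=0$ is automatic when $\phi_k$ is non-decreasing and bounded. So Theorem~\ref{thm:inc} covers the usual smooth sigmoids.

\subsection{Explicit tests}\label{sec:tests}

Formula \eqref{eq:rho} evaluates $\rho(\delta)$ by repeated integration. By concavity, every local maximum at which $\rho>0$ is global. When the stages are identical, symmetry reduces the search to one variable. To state the result, put
\[
E(x,z)=\sum_{j=0}^{\lfloor x\rfloor}\frac{(-z)^j(x-j)^j}{j!}\quad(x\geq0),\qquad E(x,z)=0\quad(x<0).
\]
For $\nu>1$ let $\zeta(\nu)$ be the smallest positive root of the polynomial $E(\nu,\cdot)$. Its existence is shown below. For example, $\zeta(2)=1$ and $\zeta(3)=2-\sqrt2$.

\begin{theorem}\label{thm:exp}
\leavevmode
\begin{enumerate}
\item[(a)] If $n\geq2$ and there are no delays, then $\gamma^*\geq\sec(\pi/(n+1))$ for all $a_k$ and $A_k$.
\item[(b)] Let $a_k=1$ and $A_k=A$ for all $k$. Let the delays be constant with sum $h$, where $n+h>1$. As $A\to\infty$, the threshold $\gamma^*$ decreases to
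\begin{equation}\label{eq:formula}
\gamma_\infty=\inf_{\sigma>0}\frac{e^\sigma}\sigma\,\zeta\Big(n+\frac h\sigma\Big).
\end{equation}
\item[(c)] If in addition $h=0$, then $\gamma_\infty=e\zeta(n)$. With $\omega=\pi/n$, for every $A\geq1$,
\begin{equation}\label{eq:chain}
\sec\frac\pi{n+1}\leq e\zeta(n)\leq\gamma^*\leq\frac\omega{\sin\omega}e^{1-\omega\cot\omega}<\sec\frac\pi n.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By linearity it is enough to treat positive initial data. Apply Lemma~\ref{lem:pos}. If $t\in[t_m,t_{m+1})$ with $m\geq n$, then $y_{m-n+1},\dots,y_m$ are non-negative, and so $y_my_{m+1}\leq0$. Hence $V=\sum_ky_k^2/(2a_k)$ satisfies
\[
\dot V\leq-\sum_{k=1}^ny_k^2+\gamma\sum_{j=m-n+2}^my_{j-1}y_j\leq-\Big(1-\gamma\cos\frac\pi{n+1}\Big)\sum_{k=1}^ny_k^2.
\]
Here we used that the adjacency matrix of a path with $n$ vertices has largest eigenvalue $2\cos(\pi/(n+1))$.

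(b) Clearly $\gamma^*$ is non-increasing in $A$. Shifting the time axis of each $y_k$ separately redistributes the delays and preserves condition (ii) of Theorem~\ref{thm:main}. We may therefore take $h_k=h/n$, so that all the maps $\Phi_m$ coincide. By Theorem~\ref{thm:main} and Lemma~\ref{lem:real}, $\gamma\geq\gamma^*$ holds if and only if some non-zero train with $c=1$ satisfies $X\leq\gamma FX$. By Lemma~\ref{lem:mean} we may replace each $X_m$ by the equally weighted mean of $X_m,\dots,X_{m+n-1}$. After a time shift, this gives $t_m=mT/n$ and $X_m(t)=X_0(t-mT/n)$.

Put $\sigma=(T-h)/n$. The two inputs in \eqref{eq:phi} for $m=0$ are then $X_0(s+\sigma)$ and $X_0(s+\sigma-T)$. If $\sigma\leq0$ we get $X_0(t)\leq\gamma\int_0^tX_0$, and hence $X_0=0$. So $\sigma>0$. Set
\[
\nu=n+h/\sigma,\qquad z=\gamma\sigma e^{-\sigma},\qquad Y(x)=e^{\sigma x}X_0(\sigma x).
\]
We conclude that $\gamma\geq\gamma^*$ if and only if, for some $\sigma>0$, a non-zero pulse $Y$ on $[0,\nu]$ satisfies on that interval
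\begin{align}
Y(x)&\leq z\int_0^xY(u+1)\,du,\label{eq:F}\\
Y(x)&\leq ze^{\sigma\nu}\int_x^\nu e^{(A-1)\sigma(u-x)}Y(u+1-\nu)\,du.\label{eq:B}
\end{align}

The function $E(\cdot,z)$ equals one on $[0,1]$, and $\partial_xE(x,z)=-zE(x-1,z)$ for $x>1$. It equals $1-z(x-1)$ on $[1,2]$, so there is a least $z>0$ for which it vanishes somewhere on $[0,\nu]$. Its first zero is simple. If this zero lay before $\nu$, it would persist for smaller $z$. Hence it lies at $\nu$, and this least $z$ is $\zeta(\nu)$. The function $G_z(x)=E(\nu-x,z)$ satisfies
\[
G_z(x)=G_z(0)+z\int_0^xG_z(u+1)\,du,\qquad0\leq x\leq\nu.
\]

Suppose that $z<\zeta(\nu)$, so that $0<G_z\leq1$ on $[0,\nu]$. Let $s$ be the supremum of $Y/G_z$ on this interval. Then \eqref{eq:F} gives $Y\leq s(G_z-G_z(0))\leq s(1-G_z(0))G_z$, and so $s=0$. Thus a non-zero $Y$ requires $z\geq\zeta(\nu)$. This proves that $\gamma^*\geq\gamma_\infty$.

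Now let $\gamma>\gamma_\infty$, and choose $\sigma$ so that $z>\zeta(\nu)$. The function $G=G_{\zeta(\nu)}$ vanishes at $0$ and takes values in $(0,1]$ on $(0,\nu]$. Also $\zeta(\nu)\int_1^\nu G=1$. Choose $0<\epsilon<\min\{1,\nu-1\}$ with $z\int_1^{\nu-\epsilon}G\geq1$, and put $Y=G1_{[0,\nu-\epsilon]}$. The right side of \eqref{eq:F} equals $zG(x)/\zeta(\nu)$ for $x\leq\nu-\epsilon-1$, and is at least one for larger $x$. So \eqref{eq:F} holds. For $x\leq\nu-\epsilon$, the right side of \eqref{eq:B} is at least
\[
ze^{(A-1)\sigma\epsilon/2}\int_{1-\epsilon/2}^1G,
\]
which exceeds one when $A$ is large. Hence $\gamma^*\leq\gamma$ for all large $A$.

(c) The minimum of $e^\sigma/\sigma$ is $e$. Together with (a) and (b), this gives the first two inequalities. For the third take $\sigma=1$, $b=\omega\cot\omega<1$ and $z=\omega e^{-b}/\sin\omega$. The function $\psi(x)=e^{bx}\sin\omega x$ satisfies
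\[
\psi'(x)=z\psi(x+1)=-ze^{bn}\psi(x+1-n),\qquad\psi(0)=\psi(n)=0.
\]
The pulse $Y=\psi1_{[0,n]}$ dominates $\psi$ on $[-n,2n]$. Integrating the two expressions for $\psi'$ therefore gives \eqref{eq:F} and \eqref{eq:B}, so $\gamma^*\leq ez$. The last inequality follows from $be^{1-b}<1$, with $\sec(\pi/2)$ read as $\infty$.
\end{proof}

\begin{remark}
The description of $\zeta$ in the proof shows that it is non-increasing, and \eqref{eq:chain} shows that it tends to $1/e$. Hence $1\leq\gamma_\infty\leq e\zeta(n+h)$. So \eqref{eq:formula} passes from a secant-type bound at $h=0$ to the small gain bound as $h\to\infty$.
\end{remark}

\subsection{Numerical example}\label{sec:ex}

The table gives rounded values of the loop gain $\bar\gamma^n$ at which the various bounds are met, for $a_k=1$, $A_k=A$ and no delay.
\begin{center}
\begin{tabular}{lcccc}
&$n=2$&$n=3$&$n=4$&$n=5$\\\hline
Passivity with $2n$ subsystems ($A=1$)&4&2.37&1.88&1.65\\
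Exact threshold as $A\to\infty$&7.39&4.04&2.95&2.42\\
Upper bound in \eqref{eq:chain} (every $A$)&18.2&5.79&3.59&2.74\\
Secant Criterion (constant coefficients)&$\infty$&8&4&2.89
\end{tabular}
\end{center}
By \eqref{eq:chain}, the logarithm of the critical loop gain is asymptotic to $\pi^2/(2n)$. For the first row the corresponding value is $\pi^2/(4n)$. In long loops, the passivity bound thus certifies only half of the true gain limit in decibels.

As a specific case, take \eqref{eq:forced} with $n=3$, $a_k=1$, $h_k=0$ and $\phi_k=g\tanh$. The unforced loop is globally asymptotically stable for $0<g<2$ \cite{AS06}. By Theorems~\ref{thm:inc} and~\ref{thm:exp}, the forced loop is uniformly incrementally stable for $0<g<e(2-\sqrt2)\approx1.59$, and it is not for $g\geq1.8$.

\subsection{Connection to earlier methods}\label{sec:conn}

Several ingredients of the proofs have precedents.
\begin{enumerate}
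\item The scaling that produces the geometric mean is the one behind the diagonal certificates in \cite{AS06,Pat23}.
\item Lemma~\ref{lem:pos} is a case of the principle that cyclic feedback does not create sign changes. This is due to Mallet-Paret and Smith \cite{MPS90} and, with delay, to Mallet-Paret and Sell \cite{MPS96}. Variable delays are treated in \cite{BG26}.
\item Estimating a solution on both sides of a zero is the method of the $3/2$ theorem of Myshkis and Yorke \cite{Yor70}. That theorem gives the exact threshold for the scalar equation $\dot y(t)=-\beta(t)y(r(t))$.
\item Brascamp and Lieb \cite{BL76} used inequalities of Pr\'ekopa--Leindler type to prove that principal Dirichlet eigenvalues are convex in the domain. Means of solutions also serve as subsolutions for parabolic equations \cite{IS16}.
\item Lemma~\ref{lem:real}(b) is a standard nonlinear Krein--Rutman argument \cite{KR48}.
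\end{enumerate}
The new step is the description of a stage by \eqref{eq:phi}, which can be averaged and then converted back into a trajectory of the loop.

\begin{remark}
This conversion needs every gain to be able to drop to zero. If some gains are held constant, or are bounded away from zero, then $\bar\gamma<\gamma^*$ remains sufficient but we do not claim that it is necessary. The assumption that $r_k$ is non-decreasing is used in Lemma~\ref{lem:pos}.
\end{remark}

\section{Conclusions}

For loops of stable first-order stages with gains in $[0,\gamma_k]$, interval decay rates and bounded order-preserving delays, square waves decide absolute stability in every order. The exact criterion bounds the geometric mean of the gains, and its threshold comes from a concave maximisation. Two questions remain open. The first is whether the worst case is still periodic for other sectors. The second is whether, without delay, the bound $\gamma^*\geq e\zeta(n)$ also holds for unequal $a_k$.

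\end{document}
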